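# A dichotomy for regular inference with a fixed state diagram

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inference of a deterministic finite state automaton (DFA) from labeled words when the state diagram of the target is fixed and known, the letters on its edges are unknown, and the alphabet is part of the input. This amounts to coloring the prefix tree of the sample with the vertices of the diagram, subject to equality constraints.

We classify all diagrams by a criterion on vertex-disjoint cycles that can be checked in polynomial time. If the criterion holds, we find in polynomial time a consistent DFA whose size is polynomial in the size of the alphabet, however large the sample is. If it fails then, unless NP = RP, no polynomial-time algorithm finds a DFA with $s^{1-\varepsilon}$ states that classifies even a $1/2+\varepsilon$ fraction of the sample correctly. Here $s$ is the total length of the sample and $\varepsilon>0$ is any constant.

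In particular, two-state automata are efficiently learnable by DFAs, while three-state automata are not unless NP = RP. Under the same assumption, the guarantee that semidefinite programming gives for 3-colorable graphs has no counterpart for automata. The classification also holds for read-once branching programs over the binary alphabet whose layers follow the diagram.

*Keywords:* Grammar induction, automata induction, vertex coloring, dichotomy theorem, hardness of approximation

## 1. Introduction

In regular inference we are given positive and negative words, and we look for a small DFA that accepts the former and rejects the latter. Finding a smallest one is NP-hard [1, 16], and so is approximating its size within any polynomial [24]. Chalermsook, Laekhanukit and Nanongkai [6] showed that, for samples of total length $s$, it is hard to tell an optimum below $s^{\varepsilon}$ from an optimum above $s^{1-\varepsilon}$. When the alphabet is part of the input, even deciding whether two states suffice is NP-complete [14].

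The problem can be viewed as one of coloring the prefixes of the sample with states [8, 18]. Costa Florêncio and Verwer [7] turned this view into an exact translation to vertex coloring, and proposed two ways to exploit it. The first is to use graph classes to identify efficiently learnable classes of automata. The second is to use approximate coloring to obtain either consistent automata with extra states or small automata with some errors. For example, semidefinite programming colors a 3-colorable graph on $n$ vertices with $\tilde O(n^{1/4})$ colors [19], and one may hope for a similar guarantee for samples from a three-state automaton.

We address both proposals by restricting the graph of the *target*. A *template* $H$ is a state diagram from which the letters have been erased, and an *$H$-automaton* is any DFA whose transitions follow its edges. Inference with a given template relates to inference with a given number of states as $H$-coloring relates to ordinary coloring. Hell and Nešetřil [17] classified the complexity of $H$-coloring for all undirected graphs. We classify all templates according to whether their automata can be learned efficiently by DFAs.

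The criterion is as follows. First merge the vertices that no $H$-automaton can distinguish. The *width* of a strongly connected component is the largest number of its vertices that can be covered by disjoint cycles, divided by its period. The template is *narrow* if every component that can be left has width at most one, and every other component has width at most two. Theorem 17 shows:

- For a narrow template, a consistent DFA with $(|\Sigma|+1)^{O(1)}$ states can be found in polynomial time, where $\Sigma$ is the alphabet and the exponents depend only on $H$.
- For every other template, it is NP-hard under randomized reductions to distinguish samples consistent with an $H$-automaton from samples on which all DFAs with $s^{1-\varepsilon}$ states have accuracy below $1/2+\varepsilon$. This holds even when $|\Sigma|\le s^\varepsilon$.

Automata with two states fall on the first side and automata with three states on the second. Thus, unless NP = RP, neither kind of approximation proposed in [7] can improve on trivial solutions by a power of $s$ in size, or by a constant in accuracy, on all three-state targets. The first side concerns learning and not exact minimization, which can still be NP-hard there.

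In the hardness results of [6, 24] the optimum grows with the input, whereas ours can be three. Gaps between two constants can be obtained from the recent hardness result for coloring 3-colorable graphs with constantly many colors [23]. Larrauri and Živný [20] classified the related problem of promise equations over monoids, in which the solution must also lie in a fixed finite structure. In our lower bound the hypothesis may be almost as large as the sample.

The closest learning results concern branching programs. Ergün, Kumar and Rubinfeld [12] gave a learning algorithm for width two and showed that width three is as hard as DNF; see also [5]. Nakamura [22] studied the same boundary in query models. Our algorithm builds on these width-two learners and on the elimination method for decision lists [3, 27]. Our lower bound combines ideas from hypergraph covering [11] and communication complexity [26], which we credit where they are used.

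Section 2 introduces templates and their width, and Section 3 gives the learning algorithm. Section 4 shows that the remaining templates can evaluate Boolean formulas. Section 5 constructs formulas that defeat all small automata, and Section 6 derives the dichotomy. Section 7 extends it to binary alphabets and, under a cryptographic assumption, to arbitrary hypotheses. Section 8 lists some open questions.

## 2. Background and notation

### 2.1. Regular inference

A DFA has a set of states $Q$, a start state $q_0$, accepting states $F\subseteq Q$ and a total transition function $\delta:Q\times\Sigma\to Q$, which we extend to words. It gives label 1 to the words it accepts and label 0 to the others. A *sample* $S$ is a finite set of distinct words, each with a label, and $\|S\|$ is their total length. The *accuracy* of a DFA on $S$ is the fraction of these words that it labels correctly. The DFA is *consistent* with $S$ if its accuracy is 1.

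We use the standard distribution-free PAC model. An efficient learner runs in time polynomial in $|\Sigma|$, the maximum word length, and the reciprocals of the error and failure parameters. It learns *by DFAs* if its hypotheses are DFAs, possibly larger than the target.

Our randomized reductions have bounded two-sided error. A randomized polynomial-time algorithm for a problem that is NP-hard under such reductions implies NP $\subseteq$ BPP, and hence NP = RP. We write $[r]=\{1,\dots,r\}$, and $\log$ is to base two.

### 2.2. Templates

**Definition 1.** *A* template *$H=(Q,E,q_0,F)$ is a finite directed graph $(Q,E)$, with loops allowed, together with a vertex $q_0$ and a set $F\subseteq Q$. Every vertex must have a successor and be reachable from $q_0$. An* $H$-automaton *over $\Sigma$ is a DFA with states $Q$, start state $q_0$ and accepting states $F$, such that $(q,\delta(q,a))\in E$ for all $q\in Q$ and $a\in\Sigma$.*

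An $H$-automaton need not use every edge. A sample is consistent with an $H$-automaton exactly when its prefix tree has a homomorphism to $H$ that respects the root, the labels and the *equality constraints*. These constraints require that if prefixes $u$ and $v$ have the same image, then so do $ua$ and $va$ whenever both are in the tree.

Two walks of equal length *collide* if they are at the same vertex after the same number of steps. Vertices $p$ and $q$ are *twins* if they accept the same language in every $H$-automaton, over every alphabet. This is an equivalence relation.

The vertices $p$ and $q$ fail to be twins exactly when there are non-colliding walks of equal length from $p$ and $q$ of which just one ends in $F$. Indeed, the two runs on a distinguishing word are such walks. Conversely, such walks can be realized as runs by using a new letter for each step. Twins can therefore be found by a search in the graph of pairs of vertices.

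Let $H^*$ be the template obtained by identifying twins. A template is *reduced* if it has no distinct twins.

**Lemma 2.** *The template $H^*$ is reduced, and the $H$-automata and $H^*$-automata over any alphabet accept the same languages.*

*Proof.* Twins agree on membership in $F$. Let $p\ne q$ be twins, with successors $p'$ and $q'$. Then $p'$ and $q'$ are twins, since otherwise we could prefix $p$ and $q$ to the walks that distinguish them. It follows that a class with at least two members has a single successor class.

Every $H$-automaton therefore induces an $H^*$-automaton. Conversely, given an $H^*$-automaton with transition function $\delta^*$, let $\delta(p,a)$ be a successor of $p$ in the class $\delta^*([p],a)$. One exists because either $[p]=\{p\}$ or $[p]$ has a single successor class. Both constructions preserve the language accepted from each state. In particular, distinct classes are distinguished by some $H^*$-automaton. □

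### 2.3. Width

By a *component* we mean a strongly connected component. It is *closed* if no edge leaves it. Its *period* $d$ is the greatest common divisor of the lengths of its cycles, or 1 if it has no cycle. A loop counts as a cycle.

We use two standard facts. A component splits into $d$ *phases*, such that every edge within it leads from one phase to the next, cyclically. If the component has a cycle, then any two vertices in the same phase are joined by walks of every sufficiently large length divisible by $d$.

**Definition 3.** *The* width *of a component with period $d$ is $1/d$ times the maximum number of its vertices covered by a family of vertex-disjoint cycles. A template is* narrow *if its closed components have width at most two and its other components have width at most one. Otherwise it is* wide.

The width is an integer, and it can be computed by solving an assignment problem.

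A template whose only cycles are loops is narrow. The complete graph on $k$ vertices with all loops has width $k$, and it is reduced if $\emptyset\ne F\ne Q$. For a less obvious example, take the graph $1\leftrightarrow 0\leftrightarrow 2$ with $F=\{1\}$. It is reduced and has width one. Adding a loop at 0 gives a narrow template of width two. Adding a loop at 1 instead gives a wide template.

## 3. Learning algorithm

Our algorithm runs smaller learners on guesses that may be wrong. We therefore allow a learner to give up.

**Definition 4.** *An* online learner *for a class of languages over $\Sigma$ maintains a hypothesis DFA. It repeatedly receives a* counterexample, *that is, a word with the label opposite to the one given by the hypothesis. It then either updates the hypothesis or gives up. It must not give up while all labels received agree with one language of the class.*

*The learner has* bound *$M$ if its hypotheses have at most $M$ states and it always gives up on or before the $M$-th counterexample. It is* efficient *if $M$ is polynomial in $|\Sigma|$, and the initialization and each update take time polynomial in $|\Sigma|$ and the length of the counterexample.*

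On a target from its class, a learner with bound $M$ thus makes fewer than $M$ mistakes.

### 3.1. Automata with two states

**Lemma 5.** *The languages of two-state DFAs over $\Gamma$ have an efficient online learner with bound $(|\Gamma|+1)(|\Gamma|+2)$, whose hypotheses have at most $2|\Gamma|+2$ states.*

*Proof.* We may assume that the states are the elements of $\mathbb F_2$ and that the label of a word is its final state. Each letter $a$ acts either as a *shift* $z\mapsto z+c_a$ or as a *reset* $z\mapsto c_a$. We regard every word as preceded by a special reset $\triangleright$, where $c_\triangleright$ is the start state.

The learner keeps a set $\Delta$ of presumed resets, initially $\Gamma\cup\{\triangleright\}$. For each $y\in\Delta$ it keeps a linear system $\mathcal S_y$ in unknowns $x_a$, $a\in\Gamma\cup\{\triangleright\}$, together with a solution $c^y$. The systems are initially empty.

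The hypothesis has states $(y,z)\in\Delta\times\mathbb F_2$. It starts in $(\triangleright,c^\triangleright_\triangleright)$ and accepts if $z=1$. On a letter $a$ it moves from $(y,z)$ to $(a,c^a_a)$ if $a\in\Delta$, and to $(y,z+c^y_a)$ otherwise.

Given a counterexample with label $e$, let $y$ be its last symbol in $\Delta$ and let $a_1\dots a_r$ be the letters after it. Add the equation
$$x_y+x_{a_1}+\dots+x_{a_r}=e$$
to $\mathcal S_y$ and recompute $c^y$. If there is no solution, remove $y$ from $\Delta$, or give up if $y=\triangleright$.

The new equation is violated by the old solution. Hence the solution space loses a dimension or becomes empty, and each system receives at most $|\Gamma|+2$ equations. This proves the bound.

Suppose the labels come from a two-state target. We claim that $\Delta$ always contains all its resets. As long as this holds, $a_1,\dots,a_r$ are shifts. So if $y$ is a reset, the true constants $c_a$ satisfy every equation added to $\mathcal S_y$, and $y$ is not removed. In particular, the learner does not give up. □

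### 3.2. Components with width at most two

Fix a component $C$ with period $d$, a vertex $p\in C$, and $N=|Q|^3$. The *context* of a word $u$ consists of $|u|\bmod d$ and the suffix of $u$ of length $\min(|u|,N)$. The context of $ua$ is determined by $a$ and the context $\kappa$ of $u$, and we denote it by $\kappa a$. The set $\mathcal K$ of contexts has at most $d(|\Sigma|+1)^N$ elements. For a given $H$-automaton, let
$$Q_\kappa=\{\delta(p,u): u\text{ has context }\kappa\}\cap C .$$

**Lemma 6.** *If $C$ has width $\rho\le2$, then $|Q_\kappa|\le\max(\rho,1)$ for every $H$-automaton and every context $\kappa$.*

*Proof.* A context with a suffix shorter than $N$ belongs to at most one word. So suppose that the suffix has length $N$, and that $\rho+1$ words with this context lead to distinct states of $C$. Their runs stay in $C$. In the last $N$ steps these runs read the same letters, so they do not collide. At each of these steps they are also in a common phase.

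There are at most $N$ tuples of $\rho+1$ vertices, so some tuple occurs twice. We obtain $\rho+1$ non-colliding closed walks of a common length $T\ge1$ that start in the same phase. Repeat them periodically, and shift each of them in time by $0,\dots,d-1$ steps. Different shifts are always in different phases. This gives $(\rho+1)d$ periodic walks, no two of which collide.

Give each edge as weight the number of times these walks use it during $T$ steps, divided by $T$. This is a circulation in $C$ of total weight $(\rho+1)d$, with flow at most one through every vertex. By the integrality of network flows, there is an integral circulation with the same vertex capacities and at least the same total weight. It is a family of disjoint cycles that covers more than $\rho d$ vertices, a contradiction. □

**Proposition 7.** *For every fixed narrow template $H$, the languages of $H$-automata have an efficient online learner.*

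*Proof.* Let $\mathcal L_p$ be the class of languages accepted from the vertex $p$ in $H$-automata. We construct a learner for $\mathcal L_p$ by induction on the number of components reachable from $p$. Let $C$ be the component of $p$, and let $\Gamma=\mathcal K\times\Sigma$. A word $u$ determines a word $\hat u$ over $\Gamma$, in which each letter is paired with the context of the prefix before it.

*Case 1: $C$ is closed.* Fix the target. By Lemma 6, we can number the elements of each $Q_\kappa$ with distinct bits. The pair $(\kappa,a)$ maps $Q_\kappa$ into $Q_{\kappa a}$, so it acts as a map on bits. Add a letter $(\kappa,\mathrm{end})$ for each context, which maps the number of a state in $Q_\kappa$ to its label. Extend these maps arbitrarily where they are undefined.

If $u$ has context $\kappa$, its label is now the output of a two-state DFA on $\hat u\,(\kappa,\mathrm{end})$. We run the learner of Lemma 5 on these encoded words, which can be computed without knowing the target. To turn its hypothesis into a DFA over $\Sigma$, we store the current context along with its state, and we accept if reading $(\kappa,\mathrm{end})$ would lead to acceptance. This multiplies the number of states by $|\mathcal K|$.

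*Case 2: $C$ is not closed.* Now $|Q_\kappa|\le1$. Call $(\kappa,a)$ an *exit to $q$* of the target if $Q_\kappa=\{r\}$ and $\delta(r,a)=q\notin C$.

For every $y\in\Gamma$, the learner keeps a list of candidates. Initially this list holds all vertices outside $C$ that have a predecessor in $C$. While the list is nonempty, $y$ has its own copy of the learner for $\mathcal L_q$, where $q$ is the first candidate. The learner also keeps a table with one bit per context, initially 0.

The hypothesis tracks the context until it meets the first pair $y$ with a nonempty list. It then hands the rest of the word to the hypothesis of the learner of $y$. If it meets no such pair, it outputs the table entry of the final context.

A counterexample of the first kind yields a counterexample for the learner of $y$, namely the rest of the word with the same label. We pass it on. If that learner gives up, we delete its candidate and start a new learner for the next candidate, if there is one. For a counterexample of the second kind we flip the table entry, or give up if it has been flipped before.

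Let $M$ be a common bound for the learners given by induction. The hypotheses have at most $|\mathcal K|+|\Gamma|M$ states. The learner receives at most $|\mathcal K|+1+|\Gamma||Q|M$ counterexamples before it has given up. It is therefore efficient.

It remains to show that it does not give up on a target in $\mathcal L_p$. We maintain the invariant that if $y$ is an exit to $q$, then $q$ is on the list of $y$. By the invariant, pairs with empty lists are not exits. Hence the target stays in $C$ until the hypothesis meets its first pair $y$ with a nonempty list.

If this $y$ is an exit to $q$, the target is in state $q$ after it. All examples passed on for $y$ then agree with the language that the target accepts from $q$. So the candidate $q$ is not deleted, and the invariant is preserved. If there is no such $y$, the target ends in the unique state of $Q_\kappa$, where $\kappa$ is the final context. The label then depends only on $\kappa$, so no entry is flipped twice. □

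This learner changes its hypothesis only after a mistake, and it does not store past examples.

## 4. Encoding formulas into a wide template

Let $X$ be a finite set of variables. A *clause* is a word in $X^*\#$, and a *formula* is a concatenation of clauses. Given a set $A\subseteq X$ of true variables, a clause is true if it contains a member of $A$. A formula is true if all its clauses are true.

Three states suffice to evaluate a formula, as in the connection between width three and DNF in [12]. They record that the current clause is not yet true, that it is true, or that an earlier clause was false. We show that every reduced wide template can simulate these states.

**Lemma 8.** *Let $H$ be reduced and wide. For every set $X$ one can construct in polynomial time an alphabet $\Sigma$ of size $O(|X|+1)$, words $u_0,u_1\in\Sigma^*$, an injective morphism $h:(X\cup\{\#\})^*\to\Sigma^*$ and a bit $\theta$, with the following properties.*

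1. *The words $u_0$, $u_1$ and the images of single letters have lengths bounded by a constant depending on $H$.*
2. *For every $A\subseteq X$ there is an $H$-automaton that, for every formula $\varphi$, labels $u_0h(\varphi)u_1$ with the truth value of $\varphi$ plus $\theta$ modulo 2.*

*Proof.* A *step* is a map $Q\to Q$ that sends each vertex to one of its successors. A *move* is a sequence of steps, applied in order. Let $T=|Q|!$, and let $\hat H$ be the graph on $Q\times\mathbb Z_T$ with an edge from $(p,t)$ to $(q,t+1)$ whenever $(p,q)\in E$. A *track* is a cycle of length $T$ in $\hat H$, so it has one vertex in each layer. If $z$ lies on a cycle of $H$, then following that cycle gives a track through $(z,t)$, for any $t$.

We first choose three disjoint tracks. Let $C$ be a component that violates Definition 3, and let $\rho$ be its width. A maximum family of disjoint cycles in $C$ covers $\rho$ vertices of each phase. Start at those of one phase, in layer 0, and follow the cycles. This gives $\rho$ disjoint tracks. They are reachable from one another in $\hat H$, because vertices in the same phase are joined by walks of length divisible by $T$.

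If $\rho\ge3$, take three of these tracks. Otherwise $\rho=2$ and $C$ is not closed. From the two tracks we can then reach a vertex $(z,t)$ with $z$ on a cycle outside $C$, and that cycle gives the third track.

For distinct tracks, write $i\to j$ if there is a path from track $i$ to track $j$ whose interior avoids all three tracks. Any path between two tracks yields a chain of such arrows. If $\rho\ge3$, the arrows form a strongly connected graph on three points. If $\rho=2$, there are arrows in both directions between the first two tracks, and from one of them to the third. In either case we can name the tracks $0,1,\bot$ so that one of the following holds:

(a) $0\to1$, $1\to0$ and $0\to\bot$;

(b) $0\to1$, $1\to\bot$ and $\bot\to0$.

Let $z_0,z_1,z_\bot\in Q$ be the three distinct positions of the tracks in layer 0. Going around the tracks once is a move of length $T$ that fixes all three. We call it the *idle* move.

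An arrow $i\to j$ gives a move $[ij]$, of length divisible by $T$, that sends $z_i$ to $z_j$ and fixes the other two vertices. To construct it, put a token on each track. The token of track $i$ follows its track, then the path, and then track $j$ up to layer 0. The other tokens follow their own tracks. Tokens at the same vertex always take the same edge, so these choices extend to steps.

We next need an *end-of-clause* move, which sends $(z_0,z_1,z_\bot)$ to $(z_\bot,z_0,z_\bot)$. In case (a), apply $[0\bot]$ and then $[10]$. In case (b), apply $[\bot0],[1\bot],[01],[\bot0],[1\bot]$ in this order. The tokens then pass through the positions
$$(0,1,\bot),\ (0,1,0),\ (0,\bot,0),\ (1,\bot,1),\ (1,0,1),\ (\bot,0,\bot).$$

By appending idle moves, give the idle move, the move $[01]$ and the end-of-clause move a common length $c$. Let $h$ map each symbol to its own word of $c$ new letters. Given $A$, let the letters of $h(x)$ perform the steps of $[01]$ if $x\in A$, and the steps of the idle move otherwise. Let $h(\#)$ perform the end-of-clause move. Starting from $z_0$, the word $h(\varphi)$ then leads to $z_0$ if $\varphi$ is true, and to $z_\bot$ if it is false.

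Finally, let $u_0$ consist of new letters that lead from $q_0$ to $z_0$. Since $H$ is reduced, some move takes exactly one of $z_0$ and $z_\bot$ into $F$. Let $u_1$ consist of new letters that perform this move, and choose $\theta$ accordingly. □

## 5. From label cover to the consistent DFA problem

We now construct two distributions of formulas from an instance of an NP-hard problem. If the instance has a solution, the formulas of the first are true and almost all formulas of the second are false. If it is far from having a solution, no small DFA can tell the two apart.

### 5.1. The construction

A *label cover* instance consists of a bipartite graph with sides $U$ and $V$, and a map $\pi_{uv}:[R]\to[R]$ for every edge $uv$. The graph is *biregular*: vertices on the same side have the same positive degree. A labeling $\lambda:U\cup V\to[R]$ satisfies $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling. We use the following consequence of the PCP theorem and parallel repetition.

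**Theorem 9** ([2, 25]; see [13] for biregularity). *For every $\zeta>0$ there is an $R$ such that it is NP-hard to distinguish label cover instances of value 1 from those of value at most $\zeta$.*

Fix an instance and an integer $D\ge1$, and let $\Omega=[R]^D$. For any finite set, let $\mu$ denote the distribution on its subsets that includes each element independently with probability $2/3$.

**Definition 10.** *A* block *is a tuple $(\mathbf u,g,g',v,f)$ with $\mathbf u=(u_1,\dots,u_D)\in U^D$, $g,g'\subseteq\Omega$, $v\in V$ and $f\subseteq[R]$. It is* valid *if there is a $j$ such that $u_j$ is adjacent to $v$ and*
$$\pi_{u_jv}(\alpha_j)\in f\quad\text{for all }\alpha\in\Omega\setminus(g\cup g').$$
*In a* random block *the five entries are independent, $\mathbf u$ and $v$ are uniform, and $g,g',f$ are drawn from $\mu$.*

Valid blocks exist, since we may take $g=\Omega$. Let $B=|U|^D\,4^{|\Omega|}\,|V|\,2^R$ be the number of blocks, and let $n=2^w$ be the least power of two with $n\ge32B$. For fixed $D$ and $R$, the number $n$ is polynomial in the size of the instance.

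We define two distributions on sequences of $w$ blocks $(\mathbf u_i,g_i,g'_i,v_i,f_i)$. Under $\mathcal D_-$, these are independent random blocks. Under $\mathcal D_+$, we draw from $\mathcal D_-$ and then replace the block at a uniformly chosen position by a uniformly chosen valid block.

The set of variables is $X=(U^D\times\Omega)\cup(V\times[R])$, so $|X|\le2B<n$. We write a sequence of blocks as a clause with three parts, each listed in a fixed order:

1. the variables $(\mathbf u_i,\alpha)$ with $i\in[w]$ and $\alpha\in g_i$;
2. the variables $(\mathbf u_i,\alpha)$ with $i\in[w]$ and $\alpha\in g'_i$;
3. the variables $(v_i,\beta)$ with $i\in[w]$ and $\beta\in f_i$, followed by $\#$.

Such a clause has length at most $wB+1\le n^2$.

A *positive round* consists of $n^{20}$ independent clauses from $\mathcal D_+$. A *negative round* is the same, except that the clause at one uniformly chosen position is drawn from $\mathcal D_-$. A *positive formula* consists of $n^6$ independent positive rounds, and a *negative formula* of $n^6$ independent negative rounds. Both have length at most $n^{28}$.

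**Lemma 11.** *If the instance has value 1, there is a nonempty $A\subseteq X$ under which every positive formula is true, and a negative formula is true with probability at most $e^{-n}$.*

*Proof.* Let $\lambda$ satisfy all edges, and write $\lambda(\mathbf u)=(\lambda(u_1),\dots,\lambda(u_D))$. Let $A$ consist of all variables $(\mathbf u,\lambda(\mathbf u))$ and $(v,\lambda(v))$. A valid block has $\lambda(\mathbf u)\in g\cup g'$ or $\lambda(v)\in f$. Hence every clause from $\mathcal D_+$ is true.

A clause from $\mathcal D_-$ is false with probability $27^{-w}\ge n^{-5}$. A negative formula contains $n^6$ independent such clauses, so it is true with probability at most $(1-n^{-5})^{n^6}\le e^{-n}$. □

### 5.2. Finding valid blocks

The next two lemmas find valid blocks inside dense sets. The first is a bound of a familiar kind on cross-intersecting families. We prove it by a density increment in the style of Frankl and Rödl [15].

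**Lemma 12.** *Let $\mathcal G$ and $\mathcal G'$ be families of subsets of $\Omega$ with $\mu(\mathcal G)\mu(\mathcal G')\ge2^{-t}$. Then there are $g\in\mathcal G$ and $g'\in\mathcal G'$ with $|\Omega\setminus(g\cup g')|\le t$.*

*Proof.* We decide for one element at a time whether it belongs to $g$ and to $g'$. We track the product of the measures of the two families, each conditioned on the decisions so far.

Including the next element in $g$ multiplies the first measure by $1-a$ for some real $a$. Excluding it then multiplies that measure by $1+2a$. Define $b$ in the same way for $g'$, and assume by symmetry that $a\ge b$.

- If $a\le0$, include the element in both sets. The factor is $(1-a)(1-b)\ge1$.
- If $a>0$, and $b\le0$ or $a\le1/2$, include it in $g'$ only. The factor is $(1+2a)(1-b)$. This is at least 1 if $b\le0$, and at least $(1+2a)(1-a)\ge1$ if $a\le1/2$.
- If $a>1/2$ and $b>0$, exclude it from both sets. The factor is $(1+2a)(1+2b)>2$.

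The product never decreases, so at the end $g\in\mathcal G$ and $g'\in\mathcal G'$. It never exceeds 1, so the third case occurs at most $t$ times. □

The second lemma adapts the decoding argument of Dinur, Guruswami, Khot and Regev [11]. The tuples $\mathbf u$ ensure that any two dense sets are joined by many edges, as in the fortification of [21].

**Lemma 13.** *For every $\eta\in(0,1)$ and every integer $t\ge1$, there are $D$ and $\zeta>0$ such that the following holds for every $R$ and every instance of value at most $\zeta$.*

*Let $Y\subseteq U^D$ have density at least $\eta$, and for each $\mathbf u\in Y$ let $L(\mathbf u)\subseteq\Omega$ have at most $t$ elements. Let $Z$ be a set of pairs $(v,f)$ that has probability at least $\eta$ when $v$ is uniform and $f$ is drawn from $\mu$. Then there are $\mathbf u\in Y$, $(v,f)\in Z$ and $j$ such that $u_j$ is adjacent to $v$ and $\pi_{u_jv}(\alpha_j)\in f$ for all $\alpha\in L(\mathbf u)$.*

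*Proof.* Put
$$D=\lceil4/\eta^4\rceil,\qquad r_0=(3/2)^t\ln(2/\eta),\qquad \zeta=\eta^2/(8t^2r_0).$$
Suppose the conclusion fails. We may assume that every $L(\mathbf u)$ is nonempty, by adding an element where necessary. Let $Z_v=\{f:(v,f)\in Z\}$ and $V'=\{v:\mu(Z_v)\ge\eta/2\}$. Then $V'$ has density at least $\eta/2$.

Fix $v\in V'$. Consider the sets $\{\pi_{u_jv}(\alpha_j):\alpha\in L(\mathbf u)\}$, for all $\mathbf u\in Y$ and all $j$ with $u_j$ adjacent to $v$. No member of $Z_v$ contains any of them. If $r$ of them are pairwise disjoint, then
$$\eta/2\le\bigl(1-(2/3)^t\bigr)^r,$$
so $r\le r_0$. The union $L'(v)$ of a maximal disjoint subfamily therefore has at most $tr_0$ elements, and it meets all these sets.

Now choose $\mathbf u\in U^D$ and $j\in[D]$ uniformly, and let $v$ be a uniform neighbor of $u_j$. Let $\phi(u)$ be the fraction of the neighbors of $u$ that lie in $V'$. By biregularity, the mean of $\phi$ is the density of $V'$. Given $\mathbf u$, the probability that $v\in V'$ is $\frac1D\sum_j\phi(u_j)$. This is an average of $D$ independent values in $[0,1]$, so its variance is at most $1/(4D)$. Hence
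$$\Pr[\mathbf u\in Y\text{ and }v\in V']\ \ge\ \frac{\eta^2}{2}-\frac1{2\sqrt D}\ \ge\ \frac{\eta^2}4 .$$

Choose labels $\alpha(\mathbf u)\in L(\mathbf u)$ and $\beta(v)\in L'(v)$ uniformly and independently, using arbitrary labels where a list is undefined or empty. Then $\pi_{u_jv}(\alpha(\mathbf u)_j)=\beta(v)$ with probability at least $\eta^2/(4t^2r_0)=2\zeta$.

Fix the labels, the index $j$ and the coordinates of $\mathbf u$ other than $u_j$ so that this probability does not decrease. The pair $u_jv$ is still a uniform edge. The maps $u_j\mapsto\alpha(\mathbf u)_j$ and $v\mapsto\beta(v)$ thus form a labeling that satisfies more than a $\zeta$ fraction of the edges, a contradiction. □

### 5.3. Bounds for small automata

Write $\vec{\mathbf u},\vec g,\vec g',\vec v,\vec f$ for the five sequences of entries of $w$ blocks. A *box* is an event of the form
$$(\vec{\mathbf u},\vec g)\in\mathcal E_1\quad\text{and}\quad(\vec{\mathbf u},\vec g')\in\mathcal E_2\quad\text{and}\quad(\vec v,\vec f)\in\mathcal E_3 .$$
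If a DFA reads a clause from a given state, then prescribing its states after the three parts defines a box. We show that every large box has substantial probability under $\mathcal D_+$. This is a corruption bound of the kind that Razborov [26] proved for set disjointness.

**Proposition 14.** *For every integer $\Lambda\ge1$ there are $D$ and $\zeta>0$ such that, for every instance of value at most $\zeta$, every box $\mathcal E$ with $\mathcal D_-(\mathcal E)\ge n^{-\Lambda}$ satisfies*
$$\mathcal D_+(\mathcal E)\ge n^{-4}\,\mathcal D_-(\mathcal E).$$

*Proof.* Take $D$ and $\zeta$ from Lemma 13 for $\eta=2^{-8\Lambda-4}$ and $t=16\Lambda+8$. Let $\nu$ be $\mathcal D_-$ conditioned on $\mathcal E$. Under $\nu$, the pair $(\vec v,\vec f)$ is independent of $(\vec{\mathbf u},\vec g,\vec g')$. Moreover, $\vec g$ and $\vec g'$ are independent given $\vec{\mathbf u}$.

Write $\mathrm{KL}(\cdot)$ for the relative entropy of the distribution of a random variable under $\nu$ with respect to its distribution under $\mathcal D_-$. See [9] for the basic properties used here. By the chain rule,
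$$\mathrm{KL}(\vec{\mathbf u})+\mathbb E_\nu\bigl[\mathrm{KL}(\vec g\mid\vec{\mathbf u})+\mathrm{KL}(\vec g'\mid\vec{\mathbf u})\bigr]+\mathrm{KL}(\vec v,\vec f)=\log\frac1{\mathcal D_-(\mathcal E)}\le\Lambda w .$$
Relative entropy with respect to a product distribution is at least the sum of the relative entropies of the coordinates. So there is a position $i$ with
$$\mathrm{KL}(\mathbf u_i)+\mathbb E_\nu\bigl[\mathrm{KL}(g_i\mid\vec{\mathbf u})+\mathrm{KL}(g'_i\mid\vec{\mathbf u})\bigr]+\mathrm{KL}(v_i,f_i)\le\Lambda .$$

We use two observations. First, suppose a random variable has relative entropy at most $2\Lambda$, and a set of its values has probability at least $1/4$ under $\nu$. If that set has probability $p$ under $\mathcal D_-$, the data processing inequality gives $\frac14\log(1/p)-1\le2\Lambda$. Hence $p\ge\eta$. The same holds after conditioning on $\vec{\mathbf u}$.

Second, call a value of a random variable with $r$ possible values *heavy* if it has probability at least $1/(2r)$. The heavy values together have probability at least $1/2$.

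Call $\vec{\mathbf u}$ *good* if $\mathrm{KL}(g_i\mid\vec{\mathbf u})+\mathrm{KL}(g'_i\mid\vec{\mathbf u})\le2\Lambda$. By Markov's inequality, this has $\nu$-probability at least $1/2$. Given a good $\vec{\mathbf u}$, the heavy values of $g_i$ form a family of $\mu$-measure at least $\eta$, and so do those of $g'_i$. Since $\eta^2=2^{-t}$, Lemma 12 gives two heavy values that leave at most $t$ elements uncovered. With $G=2^{|\Omega|}$, conditional independence yields
$$\nu\bigl(|\Omega\setminus(g_i\cup g'_i)|\le t\ \bigm|\ \vec{\mathbf u}\bigr)\ge\frac1{4G^2}.$$

Let $Y$ be the set of all $\mathbf u$ with $\nu(\mathbf u_i=\mathbf u\text{ and }\vec{\mathbf u}\text{ is good})\ge1/(4|U|^D)$. Then $\nu(\mathbf u_i\in Y)\ge1/4$, so $Y$ has density at least $\eta$. There are $G^2$ pairs of subsets of $\Omega$. For each $\mathbf u\in Y$ we can therefore choose a pair $(g,g')$ such that $L(\mathbf u)=\Omega\setminus(g\cup g')$ has at most $t$ elements and
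$$\nu\bigl((\mathbf u_i,g_i,g'_i)=(\mathbf u,g,g')\bigr)\ge\frac1{16\,|U|^DG^4}.$$

Let $Z$ be the set of heavy values of $(v_i,f_i)$ under $\nu$. It has probability at least $\eta$ under $\mathcal D_-$. By Lemma 13, one of the chosen triples and one member of $Z$ form a valid block $b$. These two parts are independent under $\nu$, so
$$\nu(\text{block }i\text{ is }b)\ge\frac1{16\,|U|^DG^4}\cdot\frac1{2\,|V|\,2^R}\ge\frac1{32B^2}.$$

The distribution $\mathcal D_+$ plants $b$ at position $i$ with probability at least $1/(wB)$. Therefore
$$\mathcal D_+(\mathcal E)\ \ge\ \frac{\mathcal D_-(\mathcal E\mid\text{block }i\text{ is }b)}{wB}\ \ge\ \frac{\mathcal D_-(\mathcal E\text{ and block }i\text{ is }b)}{wB}\ \ge\ \frac{\mathcal D_-(\mathcal E)}{32wB^3}.$$
Since $32wB^3\le n^4$, the proposition follows. □

Proposition 14 does not say that the two distributions of clauses look alike. It says that almost any transition caused by a clause from $\mathcal D_-$ is also caused, now and then, by a clause from $\mathcal D_+$. That is enough to hide one such clause in a long round.

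**Proposition 15.** *For every integer $a\ge1$ there are $D$ and $\zeta>0$ such that the following holds for every instance of value at most $\zeta$. For any DFA with at most $n^a$ states, started in any state, the probabilities of accepting a positive and a negative formula differ by at most $1/n$.*

*Proof.* Apply Proposition 14 with $\Lambda=3a+8$. Let $P_+(q,q')$ and $P_-(q,q')$ be the probabilities that a clause from $\mathcal D_+$ and from $\mathcal D_-$, respectively, leads from $q$ to $q'$.

For a fixed $q$, the states after the three parts of a clause partition the sequences of blocks into at most $n^{3a}$ boxes. Let $\gamma_q$ be the total $\mathcal D_-$-probability of the boxes whose $\mathcal D_-$-probability is less than $n^{-\Lambda}$. Then $\gamma_q\le n^{-8}$. Let $P_0(q,q')$ be the total $\mathcal D_-$-probability of the other boxes that end in $q'$. By Proposition 14, $P_0\le n^4P_+$. Define
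$$\tilde P(q,q')=P_0(q,q')+\gamma_qP_+(q,q').$$
This is a stochastic matrix with $\tilde P\le2n^4P_+$. Each of its rows is within total variation distance $n^{-8}$ of the same row of $P_-$.

Let $m=n^{20}$, and let $p_0,\dots,p_m$ be the states between the clauses of a positive round, where $p_0$ is fixed. Put
$$W_j=\frac{\tilde P(p_{j-1},p_j)}{P_+(p_{j-1},p_j)},\qquad W=\frac1m\sum_{j=1}^mW_j .$$
If one uniformly chosen transition is made according to $\tilde P$ instead of $P_+$, the new distribution of the state sequence has density $W$ with respect to the old one.

Given $p_0,\dots,p_{j-1}$, the variable $W_j$ has mean 1 and lies in $[0,2n^4]$. The variables $W_j-1$ are thus uncorrelated, and each has variance at most $2n^4$. The total variation distance between the two distributions is
$$\tfrac12\,\mathbb E|W-1|\le\tfrac12\sqrt{2n^4/m}\le n^{-8}.$$

Replacing $\tilde P$ by $P_-$ adds at most $n^{-8}$. So from any state, the states reached by a positive and by a negative round have distributions within distance $2n^{-8}$. Exchanging the $n^6$ rounds one at a time gives a total distance of at most $2n^{-2}\le1/n$. □

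The last step replaces the distributions by a sample, using the counting argument behind Occam's razor [4].

**Proposition 16.** *Fix an integer $a\ge1$ and $\varepsilon>0$. Take $D$ and $\zeta$ from Proposition 15, and then $R$ from Theorem 9. From a label cover instance one can construct, in randomized polynomial time, a sample of $n^{a+2}$ formulas of length at most $n^{29}$. With probability tending to 1 as the instance grows, it has the following properties.*

1. *If the instance has value 1, the labels are the truth values of the formulas under some $A\subseteq X$.*
2. *If the instance has value at most $\zeta$, every DFA with at most $n^a$ states has accuracy less than $1/2+\varepsilon$.*

*Proof.* For each $i$ with $0\le i<n^{a+2}$, independently choose a uniform label. Draw a positive formula if the label is 1 and a negative formula otherwise. The required random choices can be simulated with fair coins up to an exponentially small error.

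To make the words distinct, prefix one more clause. It spells $i$ with $(a+2)w$ binary digits, using two fixed variables as digits, and then lists all of $X$. This clause is true under every nonempty $A$, and it does not depend on the label. The length bound holds for large $n$.

By Lemma 11, the first property fails with probability at most $n^{a+2}e^{-n}$.

For the second, fix a DFA with $n^a$ states. By Proposition 15, it labels each word correctly with probability at most $1/2+1/(2n)$, independently of the other words. For large $n$, Hoeffding's inequality bounds the probability of accuracy at least $1/2+\varepsilon$ by $\exp(-\varepsilon^2n^{a+2}/2)$. The alphabet has at most $n$ letters, so there are only $\exp(O(n^{a+1}\log n))$ such DFAs. Smaller DFAs can be padded with unused states, and a union bound completes the proof. □

## 6. The dichotomy

**Theorem 17.** *Let $H$ be a fixed template, and let the alphabet $\Sigma$ be part of the input.*

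1. *Suppose $H^*$ is narrow. Then there are a constant $c$ and a polynomial-time algorithm that, given a sample consistent with an $H$-automaton, returns a consistent DFA with at most $(|\Sigma|+1)^c$ states.*
2. *Suppose $H^*$ is wide, and fix $\varepsilon\in(0,1/2)$. Given a sample $S$ with $s=\|S\|$, it is NP-hard under randomized reductions to distinguish the following cases:*
   - *$S$ is consistent with an $H$-automaton;*
   - *every DFA with at most $s^{1-\varepsilon}$ states has accuracy less than $1/2+\varepsilon$ on $S$.*

   *This holds even if $|\Sigma|$ and the lengths of all words are at most $s^\varepsilon$.*

*Proof.* By Lemma 2, we may assume that $H$ is reduced.

For the first part, run the learner of Proposition 7, and give it misclassified sample words as long as there are any. It never gives up, so it reaches a consistent hypothesis after polynomially many updates.

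For the second part, let $a=\lceil32/\varepsilon\rceil$ and take the sample of Proposition 16. Replace each formula $\varphi$ by the word $u_0h(\varphi)u_1$ of Lemma 8, and add $\theta$ to its label. For large $n$, the alphabet size and the word lengths are at most $n^{30}$, and $n^{a+2}\le s\le n^{a+32}$. By the choice of $a$, we have $n^{30}\le s^\varepsilon$ and $s^{1-\varepsilon}\le n^a$.

Assume that the two properties of Proposition 16 hold. If the instance has value 1, Lemma 8 provides a consistent $H$-automaton.

Now let the value be at most $\zeta$. Any DFA over $\Sigma$ induces a DFA on formulas with the same states and the same accuracy. The induced DFA starts in the state reached by $u_0$, reads a symbol $x$ as $h(x)$, and obtains its output by reading $u_1$ and adding $\theta$. Hence every DFA with at most $s^{1-\varepsilon}$ states has accuracy less than $1/2+\varepsilon$. Theorem 9 completes the proof. □

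**Corollary 18.** *If $H^*$ is narrow, the $H$-automata are efficiently PAC learnable by DFAs. If $H^*$ is wide and $\mathrm{NP}\ne\mathrm{RP}$, they are not, even with error $1/2-\gamma$ for any fixed $\gamma>0$.*

*Proof.* In the narrow case, the consistent hypotheses of Theorem 17 have descriptions of length polynomial in $|\Sigma|$. Occam's razor [4] then gives a PAC learner.

In the wide case, suppose an efficient learner exists. On words of length at most $\ell$, its hypotheses have at most $(|\Sigma|\ell)^c$ states for some constant $c$. Choose $\varepsilon<\min(\gamma,1/2)$ with $2c\varepsilon\le1-\varepsilon$. Run the learner, within its time bound, on the uniform distribution over a sample from Theorem 17. Then check the size and the accuracy of its output. This distinguishes the two cases with high probability. □

**Corollary 19.** *Let the alphabet be part of the input.*

1. *From a sample consistent with a two-state DFA, a consistent DFA with at most $2|\Sigma|+2$ states can be computed in polynomial time.*
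2. *Fix $\varepsilon\in(0,1/2)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm computes, from every sample $S$ consistent with a three-state DFA, a DFA with at most $\|S\|^{1-\varepsilon}$ states and accuracy at least $1/2+\varepsilon$.*

*Proof.* The first part follows from Lemma 5. For the second, apply Theorem 17 to the complete graph on three vertices, with all loops and one accepting vertex. □

This separates regular inference from vertex coloring. The samples in the second part have 3-colorable consistency graphs in the sense of [7], so the algorithm of [19] colors these graphs with $\tilde O(\|S\|^{1/4})$ colors. Once the equality constraints must hold as well, even $\|S\|^{1-\varepsilon}$ colors cannot be achieved in polynomial time, unless NP = RP.

## 7. Binary alphabets and other hypotheses

Over a fixed alphabet there are only finitely many $H$-automata. The problem becomes nontrivial again if the transitions may depend on the position in the word. An *$H$-program* of length $\ell$ is defined like an $H$-automaton over $\{0,1\}$, except that it has a separate transition function for each of the $\ell$ positions. For the complete template on $k$ vertices, these are ordered read-once branching programs of width $k$.

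**Corollary 20.** *Let $H$ be a fixed reduced template. If $H$ is narrow, then from a sample consistent with an $H$-program of length $\ell$ one can compute in polynomial time a consistent DFA with $(\ell+1)^{O(1)}$ states. If $H$ is wide, then part 2 of Theorem 17 holds for $H$-programs, on samples of binary words of a common length $\ell\le s^\varepsilon$.*

*Proof.* For narrow $H$, pair each bit with its position. This turns an $H$-program into an $H$-automaton over $2\ell$ letters. Apply Theorem 17, and add a position counter to the resulting DFA.

For wide $H$, take the sample of Proposition 16 with $a=\lceil63/\varepsilon\rceil$. Let $c$ be the common length of the moves in the proof of Lemma 8. Encode a symbol $x\in X\cup\{\#\}$ by $|X|+1$ slots of $c$ bits, with ones in the slot of $x$ and zeros in all other slots. The program performs the idle move on a slot of zeros. On ones in the slot of $x$, it performs the move of $h(x)$.

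Pad all encoded formulas to a common length with slots of zeros. Add $|u_0|$ initial and $|u_1|$ final zeros, on which the program performs the moves of $u_0$ and $u_1$, and add $\theta$ to the labels. If the labels were truth values, the new sample is consistent with an $H$-program. For large $n$ we have $\ell\le n^{31}\le s^\varepsilon$ and $s\le n^{a+33}$.

A binary DFA with $K$ states induces a DFA on formulas with the same accuracy and at most $Kn^{30}$ states. The extra factor is a counter for the length of the formula, which determines the padding. Since $s^{1-\varepsilon}n^{30}\le n^a$, Proposition 16 applies. □

Finally, we consider hypotheses other than DFAs, under the assumption of Daniely and Vardi [10] that *local pseudorandom generators with polynomial stretch* exist. It states that for every $c>1$ there are a constant $k$ and a predicate $\psi:\{0,1\}^k\to\{0,1\}$ with the following property. Let $x\in\{0,1\}^r$ be uniform, and let $I_1,\dots,I_{r^c}$ be independent uniform $k$-tuples of distinct indices. Then no randomized polynomial-time algorithm that is given the tuples distinguishes the bits $\psi(x_{I_j})$ from uniform bits with advantage greater than $1/3$. Their method of proof applies to all wide templates through Lemma 8.

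**Corollary 21.** *Under this assumption, the $H$-automata are efficiently PAC learnable with polynomial-time evaluable hypotheses if and only if $H^*$ is narrow.*

*Proof.* The narrow case follows from Corollary 18. Suppose $H^*$ is wide. Let $X$ consist of the $2r$ literals, and let $A$ contain those that are true under $x$. For each tuple $I$, write $\psi(x_I)$ as a formula in conjunctive normal form, whose length depends only on $k$. By Lemmas 2 and 8, the bits $\psi(x_{I_j})+\theta$ are the labels that one $H$-automaton gives to independent, identically distributed words. The alphabet has size $O(r)$, and for large $r$ the words have length at most $r$.

An efficient learner with error and failure probability $1/10$ uses at most $r^{c_0}$ examples, where $c_0\ge1$ is an integer that does not depend on $k$. Take $c=c_0+1$. Train on the first $r^{c_0}$ examples, test on the next $r$, and accept if the test error is at most $1/4$. This accepts pseudorandom bits with probability at least $9/10-o(1)$, and uniform bits with probability $o(1)$. That contradicts the assumption. □

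## 8. Conclusions

Assuming NP ≠ RP, we have determined for every fixed state diagram whether its automata, over an unrestricted alphabet, can be learned efficiently by DFAs. The answer depends only on the disjoint cycles and the periods of the components of the reduced diagram, and on which components can be left. In the hard cases, which include three-state automata, it does not help to allow $s^{1-\varepsilon}$ states together with an error rate close to one half.

Two directions remain open.

**Narrow templates.** The exponent in our algorithm grows with the template, and the bound is useful only for samples that are large compared with the alphabet. We do not know the best exponent for a given template. Nor do we know when a bound independent of the alphabet is possible. The reduction from vertex coloring in [7] uses words of length two and therefore fits a narrow template, so questions of this kind include approximate graph coloring.

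**Restricting the letters.** A template constrains each transition separately. One could instead require every letter to act as an element of a fixed transformation monoid, which would cover, for example, permutation automata. The proof of Lemma 8 moves the tokens independently of one another, so a classification in that setting needs a different argument.
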